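# Iterated robust measures of tail weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust measures of left and right tail weight can be obtained by applying a robust measure of skewness to the two halves of a distribution. Repeating this on the quarters, the eighths and so on gives a robust analogue of the sequence of moments. We study whether this sequence determines a distribution, up to location and scale, among all continuous distributions with interval support. Suppose that the density is positive and locally Dini continuous, and that successive tail spacings have bounded ratios, as for the normal distribution. For Hinkley's quantile skewness with parameter $p$, the answer is then positive if and only if $p\le 1/8$, so the octile skewness lies exactly on the boundary. For the medcouple the answer is negative, even among absolutely continuous distributions. However, both the medcouple and the quartile skewness distinguish, up to location and scale, any two distributions with positive and locally Dini continuous densities.

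*Keywords:* Tail weight; Medcouple; Octile skewness; Moment problem; Robustness

## 1. Introduction

The classical skewness and kurtosis belong to an infinite sequence of standardized moments. For the normal distribution this sequence determines the distribution up to location and scale, whereas for the lognormal it does not (Heyde, 1963). The L-moments determine every distribution with a finite mean (Hosking, 1990). Trimmed L-moments (Elamir and Seheult, 2003) can exist without a mean, and Hosking (2007) related them to an expansion of the quantile function. But none of these quantities resists a positive fraction of outliers.

Brys, Hubert and Struyf (2006) defined robust measures of tail weight by applying a robust measure of skewness to each half of a distribution. They used the quantile skewness of Hinkley (1975) and the medcouple (Brys et al., 2004). Their construction can be repeated, since each half has two halves of its own. It is then natural to ask whether the resulting numbers determine the distribution.

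Other authors have also described shape through quantiles. Moors et al. (1996) used two quantile measures to select a member of a parametric system, and Elamir (2026) proposed a sequence of robust moments based on quantile slices. Recursive halving underlies the random distribution functions of Dubins and Freedman (1967) and the quantile pyramids of Hjort and Walker (2009). There the position of each median relative to the *endpoints* of its block is specified, and uniqueness is immediate. A robust measure disregards these endpoints, and to our knowledge the resulting uniqueness problem has not been considered.

In this paper we show that the answer depends on the measure. Under mild conditions on the density and the tails, the octile skewness determines a distribution among all continuous distributions with interval support. Under the same conditions the medcouple does not, and neither does any of Hinkley's measures with $p>1/8$. For the medcouple and the quartile skewness, uniqueness is restored when the competing distribution must also have a smooth positive density.

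In Section 2 we define the iterated measures. Section 3 contains the characterization results, Section 4 gives some examples, and Section 5 concludes. The proofs of the theorems are given in the appendix.

## 2. Iterated measures

Let $\mathcal F$ be the class of continuous distributions with interval support. Equivalently, the quantile function $Q=Q_F$ is continuous and strictly increasing on $(0,1)$. Two distributions are of the same *type* if they differ only in location and scale.

We consider two kinds of skewness measure $S$, and describe them by the *ratio* $\rho=(1+S)/(1-S)$. Hinkley's measure $\gamma_1(F,p)$, with $0<p<1/2$, has

$$\rho=\frac{Q(1-p)-Q(1/2)}{Q(1/2)-Q(p)}.$$

It is called the octile skewness for $p=1/8$ and the quartile skewness for $p=1/4$. The medcouple MC has

$$\rho=\operatorname{med}\frac{x_2-Q(1/2)}{Q(1/2)-x_1},$$

where $x_1$ and $x_2$ are drawn independently from the lower and the upper half of $F$. This quotient has a continuous distribution with support $[0,\infty)$, so its median is unique.

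A *block* of level $k\ge0$ is an interval $I=[j2^{-k},(j+1)2^{-k}]\subset[0,1]$, with $j$ an integer. Its halves are denoted by $I^-$ and $I^+$. A block is *inner* if it contains neither 0 nor 1. Let $F_I$ be the distribution of $Q(U)$ with $U$ uniform on $I$. The *profile* of $F$ is the family of the values $S(F_I)$ over all blocks. We say that $S$ *determines* $F$ if every $G\in\mathcal F$ with the same profile is of the type of $F$.

Level 0 of the profile is the skewness. Level 1 consists of the tail weight measures of Brys et al. (2006):

$$\mathrm{LMC}=-\mathrm{MC}(F_{[0,1/2]}),\qquad \mathrm{RMC}=\mathrm{MC}(F_{[1/2,1]}),$$

$$\mathrm{LQW}(p)=-\gamma_1(F_{[0,1/2]},p),\qquad \mathrm{RQW}(1-p)=\gamma_1(F_{[1/2,1]},p).$$

**Proposition 1.** *Let $H_1,H_2\in\mathcal F$, with $H_1$ bounded above and $H_2$ bounded below, and let $-1<s<1$. There is exactly one type $G\in\mathcal F$ with $S(G)=s$ whose lower and upper halves have the types of $H_1$ and $H_2$.*

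Indeed, once the two halves are joined at the median only their relative scale is free, and multiplying the scale of the upper half by $\lambda$ multiplies $\rho$ by $\lambda$. We call this operation *gluing*. Applying it finitely many times gives the following properties.

**Proposition 2.**

(a) *Any finitely many entries of the profile can be given arbitrary values in $(-1,1)$.*

(b) *If $F$ and $G$ have the same profile, and the same type on each block of a finite partition of a block $I$, then they have the same type on $I$.*

(c) *Let $J$ be an inner block and let $H\in\mathcal F$ be bounded, with the profile of $F_J$. Then some $G\in\mathcal F$ has the profile of $F$, the type of $H$ on $J$, and the type of $F$ on every block that does not overlap $J$.*

By (a), there is no analogue on $\mathcal F$ of Pearson's inequality between skewness and kurtosis.

## 3. Characterization properties

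We call $F\in\mathcal F$ *regular* if it has a density that is positive on the interior of the support and locally Dini continuous there. The latter means that on each compact subinterval its modulus of continuity $w$ satisfies $\int_0^1w(t)t^{-1}\,dt<\infty$. Local Hölder continuity is sufficient.

Consider also the tail spacings

$$\ell_k=Q(1-2^{-k-1})-Q(1-2^{-k}),\qquad \ell_k'=Q(2^{-k})-Q(2^{-k-1}),\qquad k\ge1,$$

and the condition

$$\sup_k \ell_{k+1}/\ell_k<\infty,\qquad \sup_k \ell'_{k+1}/\ell'_k<\infty. \tag{3.1}$$

These ratios converge whenever the tail belongs to an extreme value domain of attraction (see de Haan and Ferreira, 2006, Chapter 1). The normal, logistic, Student and lognormal distributions are all regular and satisfy (3.1).

### 3.1. The octile skewness

**Theorem 1.** *Let $F\in\mathcal F$ satisfy (3.1) and have a density that is positive and continuous on the interior of its support. If $0<p\le1/8$, then $\gamma_1(\cdot,p)$ determines $F$.*

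Note that the competing distribution need not have a density, and that no condition is placed on its tails. Example 3 shows that some condition on the tails of $F$ is necessary.

### 3.2. The medcouple and the other quantile measures

**Theorem 2.** *Let $F$ be regular, and let $S$ be the medcouple or $\gamma_1(\cdot,p)$ with $1/8<p<1/2$.*

(i) *Infinitely many absolutely continuous distributions in $\mathcal F$, of pairwise different types, have the profile of $F$.*

(ii) *Suppose that $S$ is the medcouple or that $1/8<p\le1/4$. For every inner block $J=[a,b]$ and every $0<\varepsilon<1$, there is such a distribution $G$ that has the type of $F$ on all blocks not overlapping $J$ and satisfies*

$$Q_G\big(b-\varepsilon(b-a)\big)-Q_G(a)\le\varepsilon\big(Q_G(b)-Q_G(a)\big).$$

Part (ii) says that almost all the mass of a block can be pushed against its left endpoint without changing any entry of the profile. Together, the two theorems settle the question for Hinkley's class.

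**Corollary 1.** *Let $F$ be regular and satisfy (3.1). Then $\gamma_1(\cdot,p)$ determines $F$ if and only if $p\le1/8$.*

Since $\mathrm{LQW}(p)$ involves $Q(p/2)$, its breakdown value is at most $p/2$. Brys et al. (2006) found the value 6.25% for $p=1/8$, and 12.5% for $p=1/4$ and for the medcouple. So 6.25% is the highest breakdown value of a quantile tail weight measure whose iterates determine the normal distribution.

### 3.3. Regular alternatives

**Theorem 3.** *Let $F$ and $G$ be regular, and let $S$ be the medcouple or the quartile skewness. If $S(F_I)=S(G_I)$ for all blocks of sufficiently high level, then $F$ and $G$ are of the same type.*

The role of smoothness can be understood by linearizing at the uniform distribution. To first order, a perturbation of $Q$ leaves the medcouple of a block unchanged when its value at the midpoint equals its mean over the block. Takagi's nowhere differentiable function $\sum_{j\ge0}2^{-j}\operatorname{dist}(2^ju,\mathbb Z)$ has this property on every block (for background, see Lagarias, 2012). The proof of Theorem 3 uses the Dini condition to exclude perturbations of this kind.

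## 4. Examples

**Example 1.** For $0<\pi<1$, let $Q$ be the continuous solution on $[0,1]$ of

$$Q(v/2)=\pi Q(v),\qquad Q\big((1+v)/2\big)=\pi+(1-\pi)Q(v).$$

This is the uniform quantile function for $\pi=1/2$, and otherwise it is a singular function of Salem (1943). All its blocks are of the same type, and

$$Q(3/4)-Q(1/2)=\pi(1-\pi)=Q(1/2)-Q(1/4).$$

Hence all these distributions have quartile skewness zero on every block.

**Example 2.** Let $F$ be regular with support unbounded below, for instance the normal distribution. Apply Theorem 2(ii) to the medcouple with $J=[1/2,3/4]$, and normalize $G$ so that its lower half coincides with that of $F$. We claim that $\ell=Q_G(3/4)-Q_G(1/2)$ tends to infinity as $\varepsilon\to0$.

Let $A$ and $B$ be independent distances to the median of $G$, drawn from its upper and lower half. Let $A'$ be the excess over $Q_F(3/4)$ in the upper quarter of $F$. The corresponding excess for $G$ is distributed as $\lambda A'$ for some $\lambda>0$. The ratio of the upper half of $G$ is at least $\lambda\operatorname{med}(A')/\ell$ and does not depend on $\varepsilon$, so $\lambda=O(\ell)$.

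Suppose that $\ell$ stayed bounded along a sequence $\varepsilon\to0$. With $\rho$ the ratio of $F$, there would be a constant $C$ such that

$$\tfrac12=P(A\le\rho B)\ge\tfrac{1-\varepsilon}{2}\,P(\rho B\ge C\varepsilon)+\tfrac12\,P\big(C(1+A')\le\rho B\big).$$

The right side has a limit above $1/2$ because $B$ is unbounded. This proves the claim.

Thus an absolutely continuous distribution can share its lower half and all its medcouples with the standard normal, while its third quartile is arbitrarily large. We can also apply the claim to the lower half of the normal distribution and then symmetrize about the upper endpoint. This gives symmetric distributions with all the medcouples of the normal, and with $\mathrm{LQW}(0.25)=\mathrm{RQW}(0.75)$ arbitrarily close to $-1$.

**Example 3.** Let $p=1/8$ and suppose that $\sum_k\ell_k/\ell_{k+1}<\infty$, which corresponds to an extremely heavy right tail. Stretch the piece of $F$ with spacing $\ell_k$ by a factor $\lambda_k>0$, for each $k\ge1$. The profile of the upper half is preserved if

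$$(\ell_{k+1}+\ell_{k+2})\lambda_k=\ell_{k+1}\lambda_{k+1}+\ell_{k+2}\lambda_{k+2}.$$

With $\Delta_k=\lambda_{k+1}-\lambda_k$ this reads $\Delta_k+\Delta_{k+1}=-\Delta_k\ell_{k+1}/\ell_{k+2}$. It follows that $\sup_k|\Delta_k|$ and $\sum_k|\lambda_{k+2}-\lambda_k|$ are $O(|\Delta_1|)$. So $\lambda_1=1$ and a small $\Delta_1\ne0$ give a positive nonconstant solution. After gluing it to the lower half, we see that the octile skewness does not determine $F$.

## 5. Conclusion

We have studied the analogue of the moment problem for the robust measures of Brys et al. (2006). For regular distributions satisfying (3.1), the octile skewness carries enough information to identify the type among all continuous distributions with interval support. The more robust quartile skewness and medcouple identify it among regular distributions, but not among all absolutely continuous ones.

These results concern population values. We have not studied how many levels should be estimated from a finite sample. We also do not know whether Theorem 3 holds for all positive continuous densities.

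## Appendix

**Notation.** The *length* of a block is the increment of the quantile function over it. The *shape* of $F$ on an inner block $I=[a,b]$ is

$$X_I(v)=\frac{Q(a+v(b-a))-Q(a)}{Q(b)-Q(a)},\qquad 0\le v\le1.$$

More generally, we call any increasing homeomorphism of $[0,1]$ a shape. Put $\pi_I=X_I(1/2)$ and $y_I=(1-\pi_I)/\pi_I$, and let $\rho_I$ be the ratio of $F_I$. When $I$ is clear, the subscripts $-$ and $+$ stand for $I^-$ and $I^+$. Then

$$X_I(v/2)=\pi_IX_-(v),\qquad X_I\big((1+v)/2\big)=\pi_I+(1-\pi_I)X_+(v).$$

Consequently $\rho_I=y_IR_I$, where

$$R_I=\frac{X_+(1-2p)}{1-X_-(2p)}\qquad\text{or}\qquad R_I=\operatorname{med}\frac{X_+(V)}{1-X_-(U)} \tag{A.1}$$

for Hinkley's measure and the medcouple respectively. Here $U$ and $V$ are independent and uniform on $(0,1)$.

Suppose that $F$ has a positive continuous density $f$, and let $J$ be an inner block. Since $Q'=1/f(Q)$, there is a nonincreasing sequence $\omega_k\to0$ such that

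$$|X_I'-1|\le\omega_k\quad\text{for all blocks } I\subset J \text{ of level } k. \tag{A.2}$$

For small $\omega_k$ this gives $\pi_I=\frac12+O(\omega_k)$ and $\rho_I=1+O(\omega_k)$. If $F$ is regular, we can take $\sum_k\omega_k<\infty$.

For a second distribution $G$, denote the shapes by $Y_I$. Put $\tilde\pi_I=Y_I(1/2)$, $D_I=Y_I-X_I$ and $s_I=\tilde\pi_I-\pi_I$. Subtraction gives

$$D_I(v/2)=s_IY_-(v)+\pi_ID_-(v),\qquad D_I\big((1+v)/2\big)=s_I\big(1-Y_+(v)\big)+(1-\pi_I)D_+(v). \tag{A.3}$$

For Hinkley's measure, (A.1) says that $(1-\pi_I)X_+(1-2p)=\rho_I\pi_I(1-X_-(2p))$. If $G_I$ has the same ratio as $F_I$, subtracting the two equations yields

$$s_I\big[X_+(1-2p)+\rho_I(1-X_-(2p))\big]=(1-\tilde\pi_I)D_+(1-2p)+\rho_I\tilde\pi_ID_-(2p). \tag{A.4}$$

### Proof of Theorem 1

Let $G\in\mathcal F$ have the profile of $F$. First consider an inner block $J$ such that $|X_I'-1|\le\delta$ for all blocks $I\subset J$, where $\delta$ is a sufficiently small constant.

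*Step 1: a bound on $\tilde\pi_I$.* Let $\bar\rho=\sup_{I\subset J}\rho_I=1+O(\delta)$. Fix $I_0\subset J$, put $I_{j+1}=I_j^+$, and let $g_j$ be the $G$-length of $I_j^-$. Because $p\le1/8$, the numerator of the ratio of $G_{I_j}$ is at least $g_{j+1}+g_{j+2}$. Its denominator is at most $g_j$. Hence

$$g_{j+1}+g_{j+2}\le\bar\rho\, g_j\qquad(j\ge0).$$

By continuity of $Q_G$, the $G$-length of $I_0^+$ is $t=\sum_{j\ge1}g_j$. Summing over $j$ gives $2t-g_1\le\bar\rho(t+g_0)$. As $g_1\le\bar\rho g_0$, we get

$$t/g_0\le 2\bar\rho/(2-\bar\rho)=2+O(\delta).$$

Together with the reflected argument, this shows that

$$\tfrac13-O(\delta)\le\tilde\pi_I\le\tfrac23+O(\delta)\qquad\text{for all } I\subset J.$$

*Step 2: a contraction.* Let $\sigma=\sup_{I\subset J}|s_I|$ and $e=\sup_{I\subset J}\|D_I\|_\infty$. Both are at most 1. For $u\le1/4$ we have $Y_-(2u)\le\tilde\pi_-$, so (A.3) gives

$$|D_I(u)|\le\big(\tfrac23+O(\delta)\big)\sigma+\big(\tfrac12+O(\delta)\big)e. \tag{A.5}$$

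For $1/4\le u\le1/2$, let $\xi\in[0,1]$ be the value at $4u-1$ of the shape of $G$ on $(I^-)^+$. Applying (A.3) twice,

$$|D_I(u)|\le\sigma\big[\tilde\pi_-+(1-\tilde\pi_-)\xi+\pi_I(1-\xi)\big]+\pi_I(1-\pi_-)e\le\big(\tfrac76+O(\delta)\big)\sigma+\big(\tfrac14+O(\delta)\big)e,$$

because the bracket is linear in $\xi$. The reflected bounds hold for $u\ge1/2$. Therefore

$$e\le\big(\max\{\tfrac43,\tfrac{14}9\}+O(\delta)\big)\sigma=\big(\tfrac{14}9+O(\delta)\big)\sigma.$$

Inserting this in (A.5) gives $|D_I(u)|\le(\frac{13}9+O(\delta))\sigma$ for $u\le1/4$, and likewise for $u\ge3/4$.

Now use (A.4). We have $2p\le1/4$, and the bracket is at least $\frac32-O(\delta)$. Hence

$$\sigma\le\big(\tfrac{26}{27}+O(\delta)\big)\sigma.$$

For small $\delta$ this forces $\sigma=0$, and so $e=0$.

By (A.2), every inner block can be partitioned into finitely many blocks such as $J$. By Proposition 2(b), $F$ and $G$ thus have the same type on every inner block.

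*Step 3: the tails.* We now know that $Q_G-\lambda_kQ_F$ is constant on $[1-2^{-k},1-2^{-k-1}]$ for some $\lambda_k>0$, for each $k\ge1$. Let $r\ge2$ be the least integer with $2^{-r-1}\le p$. Equality of the ratios on the block $[1-2^{-k},1]$ gives

$$\lambda_k=\sum_{j=1}^ra_{kj}\lambda_{k+j},\qquad a_{kj}\ge0,\qquad\sum_{j=1}^ra_{kj}=1,$$

where $a_{k1}\ge\ell_{k+1}/(\ell_{k+1}+\dots+\ell_{k+r})$. By (3.1) there is a $c\in(0,1)$ with $a_{k1}\ge c$ for all $k$.

Put $W_k=\{\lambda_k,\dots,\lambda_{k+r-1}\}$. The recursion shows that $\min W_k$ is nonincreasing in $k$ and that $\lambda_{k+1}\le\lambda_k/c$. So the sequence $(\lambda_k)$ is bounded.

Moreover, each element of $W_k$ is a convex combination of the elements of $W_{k+r}$, with weight at least $c^r$ on $\lambda_{k+r}$. The range of $W_k$ is therefore at most $1-c^r$ times the range of $W_{k+r}$. Iterating and using boundedness, all these ranges are zero, so $(\lambda_k)$ is constant.

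Hence the upper halves of $F$ and $G$ have the same type. The same holds for the lower halves, and Proposition 1 completes the proof. $\square$

### Proof of Theorem 2 for the medcouple and for $1/8<p\le1/4$

Call a shape $Y$ *$\varepsilon$-flat* if $Y(1-\varepsilon)\le\varepsilon$. By Proposition 2(c), part (ii) follows if we construct an $\varepsilon$-flat shape on $J$ that has the profile of $F_J$ and is the quantile function of an absolutely continuous distribution. Part (i) then follows as well, because $0<Y(1/2)\le\varepsilon$ for $\varepsilon\le1/2$, so infinitely many types occur.

In this proof $\pi$, $y$ and $R$ refer to the shapes under construction, while $X_I$ and $\rho_I$ always refer to $F$. By regularity and (A.2), there is a $K\ge1$ with two properties:

- $1/K\le X_I'\le K$ for all blocks $I\subset J$;
- every finite product of ratios $\rho_I$, over blocks $I\subset J$ of distinct levels, lies in $[1/K,K]$.

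Put $\eta_0=1/5$ for the medcouple, and $\eta_0=\min\{1/5,8p-1\}$ for Hinkley's measure. We may assume $\varepsilon\le\eta_0$.

*Step 1: bounds on $R_I$.* For any shape $Y$ on $I$,

$$\pi_+\le R_I\le\frac1{1-Y_-(4/5)}. \tag{A.6}$$

For Hinkley's measure this follows from (A.1) and $2p\le1/2$. For the medcouple it follows from $\operatorname{med}Y_+(V)=\pi_+$ and $P(U\le4/5)>1/2$.

If in addition the shape on $((I^+)^+)^-$ is $\eta$-flat with $\eta\le\eta_0$, then

$$R_I\le\frac{\pi_++\eta}{1-Y_-(4/5)}. \tag{A.7}$$

Indeed, with $v_0=(3-\eta)/4$, flatness gives $Y_+(v_0)\le\pi_++\eta$. For Hinkley's measure we have $1-2p\le v_0$, which is where $p>1/8$ is used. For the medcouple we have $P(V\le v_0,\ U\le4/5)\ge0.56>1/2$.

*Step 2: one chain.* For a block $I_0\subset J$ and an integer $n\ge4$, put $I_{j+1}=I_j^+$ and $L_j=I_j^-$. The blocks $L_0,\dots,L_{n-1},I_n$ partition $I_0$. Give $L_0$ and $I_n$ the shapes of $F$, and give $L_1,\dots,L_{n-1}$ arbitrary $\eta$-flat shapes. Glue them so that $I_{n-1},\dots,I_0$ receive their ratios under $F$, which we abbreviate as $\rho_j$. Write $z_j=y_{I_j}$.

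We claim that for each $\varepsilon\le\eta_0$ there are $n=n(\varepsilon)$ and $\eta=\eta(\varepsilon)\le\eta_0$, not depending on $I_0$, such that the resulting shape on $I_0$ is $\varepsilon$-flat and

$$\frac1{5K^2}\le z_j\le Z:=Kn+2K^2\qquad(0\le j<n). \tag{A.8}$$

By (A.6), $z_j\le\rho_j(1+z_{j+1})$. Iterating, with $z_n\le2K$, gives the upper bound in (A.8). The lower bound follows from (A.6) and $1-Y_{L_j}(4/5)\ge1/(5K)$.

Given $n$, choose $\eta\le\eta_0$ so small that

$$\eta(1+Z)\le1,\qquad\frac{1-\eta}{1+\eta(1+Z)}\ge2^{-1/n}.$$

For $1\le j\le n-3$, the shapes on both $L_j$ and $L_{j+2}$ are $\eta$-flat. So (A.7) gives

$$z_j\ge\frac{\rho_j(1-\eta)}{(1+z_{j+1})^{-1}+\eta}\ge2^{-1/n}\rho_j(1+z_{j+1}).$$

Iterating, $z_j\ge(n-2-j)/(2K)$ for these $j$. For $j=0$, (A.7) gives $z_0\ge(1+z_1)/(10K^2)$. In all cases,

$$z_j\ge\frac{n-3-j}{20K^3}\qquad(0\le j\le n-4).$$

Choose $r$ with $2^{-r}\le\varepsilon$. For $n\ge r+3$ we obtain

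$$Y_{I_0}(1-\varepsilon)\le Y_{I_0}(1-2^{-r})\le\sum_{j<r}\frac1{1+z_j}\le\frac{20K^3r}{n-2-r}.$$

This is at most $\varepsilon$ for large $n$, which proves the claim.

*Step 3: iteration.* Put $\varepsilon_0=\varepsilon$ and $\varepsilon_{g+1}=\eta(\varepsilon_g)$. Let $J$ be the only block of generation 0. Partition each block of generation $g$ as in Step 2, with $n=n(\varepsilon_g)$. Call $I_0,\dots,I_{n-1}$ *chain blocks*, call $L_0$ and $I_n$ *terminal*, and assign $L_1,\dots,L_{n-1}$ to generation $g+1$. Every block in $J$ is then a chain block or lies in a terminal block.

For $N\ge1$, put arbitrary $\varepsilon_N$-flat shapes on the blocks of generation $N$, and apply Step 2 to the generations $N-1,\dots,0$ in turn. This gives an $\varepsilon$-flat shape $Y^{(N)}$ on $J$.

For each fixed block $I$ and all large $N$, the ratio on $I$ equals $\rho_I$. Moreover $y_I^{(N)}$ stays in a compact subset of $(0,\infty)$. For chain blocks this is (A.8), and inside terminal blocks the value is that of $F$. Along a diagonal subsequence, all the $y_I^{(N)}$ therefore converge to positive finite limits. The limits define a strictly increasing function $Y$ on the dyadic points of $[0,1]$.

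To see that $Y$ extends continuously, we must check that the lengths tend to zero along every sequence of blocks in which each is a half of the previous one. If the sequence enters a terminal block, this follows from the continuity of $Q_F$. Otherwise it passes infinitely often from a chain block to its left half. By (A.8), each such step multiplies the length by at most $5K^2/(1+5K^2)<1$.

So $Y$ is a shape. By monotonicity, $Y^{(N)}\to Y$ uniformly along the subsequence. The quantities in (A.1) then converge on every block, for the medcouple because the limiting median is unique. Hence $Y$ is $\varepsilon$-flat and has the profile of $F_J$.

Finally, at least half of each block of generation $g$ is terminal. The terminal blocks therefore cover $J$ up to a Lebesgue null set. The distribution with quantile function $Y$ is thus a countable mixture of affine images of pieces of $F$, and so it is absolutely continuous. $\square$

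### Proof of Theorem 2 for $1/4<p<1/2$

Take an inner block $J$ so small that the $\omega_k$ in (A.2) are small on all its blocks. In this proof the constants may depend on $p$.

For a block $I\subset J$, let $h_I$ be its $F$-length and $c_I$ its midpoint. Let $u_I^-$ and $u_I^+$ be the points at relative positions $p$ and $1-p$ in $I$. Let $\Lambda_I$ be the continuous function that vanishes outside the interior of $I$, equals 1 at $c_I$, and is an affine function of $Q_F$ on each half of $I$.

We look for a quantile function $Q_F+tg$ on $J$, with $g=\sum_{I\subset J}d_Ih_I\Lambda_I$. It has the ratios of $F$ if, for all $I\subset J$,

$$(1+\rho_I)g(c_I)=\rho_Ig(u_I^-)+g(u_I^+). \tag{A.9}$$

A term $\Lambda_{I'}$ with $I'\not\subset I$ is affine in $Q_F$ on $I$, so it satisfies (A.9). Thus (A.9) is equivalent to

$$d_I=\sum_{I'\subsetneq I}\kappa_{II'}d_{I'},\qquad \kappa_{II'}=\frac{h_{I'}}{h_I}\cdot\frac{\rho_I\Lambda_{I'}(u_I^-)+\Lambda_{I'}(u_I^+)}{1+\rho_I-\rho_I\Lambda_I(u_I^-)-\Lambda_I(u_I^+)}\ge0. \tag{A.10}$$

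Let $I$ have level $k$. By (A.2), the sum of $\kappa_{II'}$ over the blocks $I'$ of level $k+j$ lies between $a_j/(1+C\omega_k)$ and $a_j(1+C\omega_k)$, where

$$a_j=\frac{2^{1-j}\operatorname{dist}(2^jp,\mathbb Z)}{1-2p}.$$

Since $1/4<p<1/2$, we have $a_1=1$ and $a_2>0$. So there is a $\tau\in(0,1)$ with $\sum_{j\ge1}a_j\tau^j=1$.

Put $\theta_k=\prod_{l\ge k}(1+C\omega_l)<\infty$. The right side of (A.10) defines an order preserving map of the set

$$\{d:\ \tau^k/\theta_k\le d_I\le\tau^k\theta_k\ \text{ for all } I\subset J \text{ of level } k \text{ and all } k\}$$

into itself. Its iterates starting from the upper bound decrease, and by dominated convergence their limit solves (A.10).

As a function of $Q_F$, each $h_I\Lambda_I$ has slope $O(1)$. Since $\sum_k\tau^k\theta_k<\infty$, we have $g=\psi\circ Q_F$ with $\psi$ Lipschitz. For small $t$, the function $Q_F+tg$ therefore defines a bi-Lipschitz image of $F_J$, which is absolutely continuous and has the same profile. As $g$ vanishes at the endpoints of $J$ and $g(c_J)>0$, different values of $t$ give different types. Proposition 2(c) completes the proof. $\square$

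### Proof of Theorem 3

Fix an inner block $J$, and let the summable sequence $(\omega_k)$ satisfy (A.2) for both $F$ and $G$. Throughout, $k$ is large. Let $\sigma_k$ and $e_k$ be the suprema of $|s_I|$ and $\|D_I\|_\infty$ over the blocks $I\subset J$ of level at least $k$. Both are at most $2\omega_k$. By (A.3), $e_k\le\sigma_k+\frac23e_k$, so $e_k\le3\sigma_k$.

It suffices to prove that $e_k=0$ for some $k$. The continuous function $Q_G'/Q_F'$ is then piecewise constant on every inner block, and hence constant on $(0,1)$.

*The quartile skewness.* For $p=1/4$ and $I$ of level $k$, (A.4) becomes

$$s_I\big(1+O(\omega_k)\big)=(1-\tilde\pi_I)s_++\rho_I\tilde\pi_Is_-.$$

So $\sigma_k\le(1+C\omega_k)\sigma_{k+1}$. Since $\sum_k\omega_k<\infty$ and $\sigma_k\to0$, we get $\sigma_k=0$.

*The medcouple.* Put $M_I=\int_0^1D_I(v)\,dv$. We first show that, for $I$ of level $k$,

$$|s_I-M_I|\le C\omega_k\|D_I\|_\infty. \tag{A.11}$$

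Omit the index $I$ and write $\omega=\omega_k$. For $0\le t\le1$ let $Z_t=X+tD$, so that $Z_t'=1+O(\omega)$. Let $H(t)$ be the area of

$$\big\{(u,v)\in[0,\tfrac12]\times[\tfrac12,1]:\ Z_t(v)+\rho Z_t(u)\le(1+\rho)Z_t(\tfrac12)\big\}.$$

Since $X$ and $Y$ both have ratio $\rho$, we have $H(0)=H(1)=1/8$. Also $H(t)=\int_0^{1/2}(v_t(u)-\frac12)\,du$, where

$$v_t(u)=Z_t^{-1}\big(\min\{1,\ (1+\rho)Z_t(\tfrac12)-\rho Z_t(u)\}\big).$$

The function $v_t(u)$ is Lipschitz in $t$, uniformly in $u$. At each $t\in(0,1)$ it is differentiable in $t$ for all but at most one $u$. So we may differentiate under the integral, and Rolle's theorem gives a $t$ with

$$\int_{\{u:\,v_t(u)<1\}}\frac{D(v_t(u))+\rho D(u)-(1+\rho)D(1/2)}{Z_t'(v_t(u))}\,du=0. \tag{A.12}$$

The domain of integration is $[0,1/2]$ with an interval of length $O(\omega)$ removed at the left end. On it,

$$v_t'(u)=-\rho Z_t'(u)/Z_t'(v_t(u))=-1+O(\omega),$$

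and its image under $v_t$ is $[1/2,1]$ with an interval of length $O(\omega)$ removed at the right end. Substitute $v=v_t(u)$ in the first term of (A.12). Up to errors $O(\omega\|D\|_\infty)$, the three terms are then $\int_{1/2}^1D$, $\int_0^{1/2}D$ and $-D(1/2)$. This proves (A.11).

Next, integrating (A.3) gives

$$M_I=\tfrac12s_I\big(1+O(\omega_k)\big)+\tfrac12\big(\pi_IM_-+(1-\pi_I)M_+\big).$$

Combining this with (A.11),

$$M_I=\pi_IM_-+(1-\pi_I)M_++O(\omega_ke_k). \tag{A.13}$$

Let $\mu_k$ be the supremum of $|M_I|$ over the blocks $I\subset J$ of level at least $k$. From $e_k\le3\sigma_k$ and (A.11) we get $e_k\le3\mu_k+3C\omega_ke_k$, so $e_k\le6\mu_k$ for large $k$. Then (A.13) gives

$$\mu_k\le\mu_{k+1}+C'\omega_k\mu_k,$$

and hence $\mu_k\le(1+2C'\omega_k)\mu_{k+1}$ for large $k$. Since $\sum_k\omega_k<\infty$ and $\mu_k\le2\omega_k\to0$, we conclude that $\mu_k=0$, and therefore $e_k=0$. $\square$
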